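# Optimal Markov Liftings for Kullback-Leibler Aggregation via the Joint Spectral Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of aggregating a finite Markov chain is usually bounded by lifting the aggregated chain and computing the Kullback-Leibler divergence rate from the original chain to the lifted one. We determine the best bound that first-order Markov liftings can give when auxiliary states are allowed. It has an exact expression as a maximum conditional entropy problem, and a dual expression involving a joint spectral radius. For reversible chains it equals the P-lifting bound of Geiger, Petrov, Kubin, and Koeppl. In that case it is at most $\sqrt{2M\Delta}$, where $M$ is the number of blocks and $\Delta$ is the true error in nats, and the constant $2$ is best possible. For chains with positive transition probabilities, the best bound exceeds the true error unless that error is zero. For general chains, the true error can be arbitrarily small while every such lifting gives almost the trivial bound $\log M$. Hence a chain whose projection is nearly Markov need not be near any weakly lumpable chain.

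## I. Introduction

Merging states of a Markov chain usually destroys the Markov property. The aggregation error of [1] measures the damage by the Kullback-Leibler divergence rate (KLDR) between the projected process and its best Markov model. Since this error involves the entropy rate of a hidden Markov process, one works with an upper bound. One chooses a Markov chain that projects onto the model, called a *lifting*, and computes its KLDR from the original chain.

Deng, Mehta, and Meyn [2] built a lifting from the invariant distribution. Geiger et al. [1] improved it to the P-lifting, which is optimal among *lumpable* liftings on the original alphabet. The bound, however, does not need lumpability. It only needs the stationary lifted chain to have a Markov projection, a property called weak lumpability. The difference matters: in Example 4 of [1], the P-lifting has positive cost although the chain is itself a lifting of cost zero.

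That example suggests that the slack in the bound comes from using too small a class of liftings. We therefore ask: *how tight is the bound if every Markov lifting is allowed?*

### A. Contributions and Related Work

Fix a stationary regular chain and a partition into $M$ blocks. Let $\Delta$ be the aggregation error and $L$ the P-lifting bound. Let $\Gamma$ be the infimum of the bounds given by first-order Markov liftings on finite alphabets that contain the original one. We prove the following.

1. $\Gamma$ has an exact variational formula (Theorem 1).
2. For reversible chains, $\Gamma=L\le\sqrt{2M\Delta}$ (Theorem 2).
3. If all transition probabilities are positive and $\Delta>0$, then $\Gamma>\Delta$ (Theorem 3).
4. For every $M\ge2$, there are chains with $\Delta\to0$ and $\Gamma\to\log M$ (Theorem 4).

Statements 2–4 remain true if auxiliary states are forbidden. The formula in statement 1 needs them, as a three-state example shows.

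The closest earlier result is [1, Thm. 1], whose optimality proof ranges over lumpable liftings. Later work treats higher-order models [3], stochastic aggregations [4], and the information geometry of lumpable matrices [5]; see the survey [6]. Weak lumpability has been characterized algebraically [7] and used to construct couplings [8]. We know of no earlier determination of the divergence from a given chain to the weakly lumpable chains. For reversible chains, weak lumpability implies lumpability [9], [10, §6.4]. Theorem 2 strengthens this classical fact to an equality of distances, even when the competing chains are not reversible.

Several tools are borrowed. Lemma 1 is closely related to the fact that a Markov lifting yields a compensation function [11], [12, §3.3]. Lemma 2 is a form of the relative variational principle of Ledrappier and Walters [13], which we prove by Misiurewicz's averaging argument. The construction in Lemma 3 uses a Rota–Strang norm [14], the invariant polytopes of positive realization theory [15], and Turakainen's idea of hiding a signed linear system inside a stochastic one [16].

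### B. Outline of the Paper

Sections II and III fix the notation and the problem. Section IV gives the formula for $\Gamma$. Section V treats reversible chains, and Section VI shows the limits of lifting. Section VII contains two examples. The longer proofs are in the appendices.

## II. Notation, Preliminaries, and Setup

### A. Markov Chains and Their Projections

Logarithms are natural, and stationary processes are indexed by $\mathbb Z$. Let $\mathbf X$ be a stationary regular (irreducible and aperiodic) Markov chain on an alphabet $\mathcal X$ of size $N$, with transition matrix $P$ and invariant distribution $\mu$. Its *pair law* is $\theta_{ij}=\mu_iP_{ij}$, with support $\mathcal E$.

Let $g:\mathcal X\to\mathcal Y=\{1,\dots,M\}$ be surjective, with blocks $\mathcal X_a=g^{-1}(a)$. We call $g(i)$ the *label* of $i$, and put $p_i(b)=\sum_{j\in\mathcal X_b}P_{ij}$. The projection is $\mathbf Y=g(\mathbf X)$. The chain is *lumpable* if $p_i$ depends only on $g(i)$, and *weakly lumpable* if $\mathbf Y$ is Markov.

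The aggregation $\mathbf Y'$ is the stationary chain with transition matrix $Q_{ab}=\Pr(Y_1=b\mid Y_0=a)$. It minimizes $\bar D(\mathbf Y\|\cdot)$ among Markov chains [1, Lem. 3].

### B. Information-Theoretic Quantities

We write $\bar H$ for the entropy rate and put $\bar H(\mathbf Z|g(\mathbf Z))=\bar H(\mathbf Z)-\bar H(g(\mathbf Z))$. The aggregation error and the P-lifting bound are [1]
$$\Delta=\bar D(\mathbf Y\|\mathbf Y')=H(Y_1|Y_0)-\bar H(\mathbf Y),\qquad L=I(X_0;Y_1|Y_0).$$
With
$$c_0:=H(Y_1|Y_0)-\bar H(\mathbf X)=\sum_{\mathcal E}\theta_{ij}\log\frac{P_{ij}}{Q_{g(i)g(j)}},$$
they can be written as
$$\Delta=c_0+\bar H(\mathbf X|\mathbf Y),\qquad L=c_0+H(X_1|X_0,Y_1).\tag{1}$$

### C. The Joint Spectral Radius

A *weight matrix* is an $N\times N$ matrix $B$ that is positive on $\mathcal E$ and zero elsewhere. For labels $a,b$, let $B_{[ab]}$ be its $\mathcal X_a\times\mathcal X_b$ block. The total weight of the paths with label word $w=w_0\cdots w_n$ is
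$$S_w(B)=\mathbf 1^TB_{[w_0w_1]}\cdots B_{[w_{n-1}w_n]}\mathbf 1 .$$
The joint spectral radius of the blocks is
$$\rho(B)=\lim_{n\to\infty}\Big(\max_{w\in\mathcal Y^{n+1}}S_w(B)\Big)^{1/n}.$$
The limit exists by submultiplicativity, is positive, and satisfies $\rho(tB)=t\rho(B)$ for $t>0$.

## III. Problem Statement

**Definition 1 (Markov lifting).** A *Markov lifting* consists of a stationary regular first-order chain $\hat{\mathbf X}$ on a finite alphabet $\hat{\mathcal X}\supseteq\mathcal X$ and an extension $\hat g:\hat{\mathcal X}\to\mathcal Y$ of $g$. We require that its transition matrix $\hat P$ is positive on $\mathcal E$ and that $\hat g(\hat{\mathbf X})$ has the law of $\mathbf Y'$. Its *cost* is
$$\bar D(\mathbf X\|\hat{\mathbf X})=\sum_{\mathcal E}\theta_{ij}\log\frac{P_{ij}}{\hat P_{ij}}.$$

Let $\Gamma$ be the infimum of the cost over all Markov liftings, and let $\Gamma_0$ be the infimum over those with $\hat{\mathcal X}=\mathcal X$. By data processing, every cost is at least $\Delta$. The P-lifting is a Markov lifting on $\mathcal X$ of cost $L$. Thus
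$$\Delta\le\Gamma\le\Gamma_0\le L\le\log M.\tag{2}$$
The problem is to determine $\Gamma$ and its position in (2).

## IV. The Best Bound Obtainable by Lifting

The cost of a lifting depends on $\mathbf X$ only through its pair law. A lifting must therefore account for every process with that pair law.

**Definition 2 (Surrogate).** A *surrogate* is a stationary process $\mathbf Z$ on $\mathcal X$ with $(Z_0,Z_1)\sim\theta$. It need not be Markov or ergodic. We put
$$h^*=\sup_{\mathbf Z\text{ surrogate}}\bar H(\mathbf Z|g(\mathbf Z)).$$

**Lemma 1.** *Let $\hat{\mathbf X}$ be as in Definition 1, except that its projection may be any Markov chain $\hat{\mathbf Y}$. Then*
$$\bar D(\mathbf X\|\hat{\mathbf X})\ge c_0+h^*+\bar D(\mathbf Y'\|\hat{\mathbf Y}).$$

*Proof.* Let $\mathbf Z$ be a surrogate. The cross-entropy rate with respect to a Markov chain depends only on the pair law, so
$$\bar D(\mathbf Z\|\hat{\mathbf X})=\bar D(\mathbf X\|\hat{\mathbf X})+\bar H(\mathbf X)-\bar H(\mathbf Z),$$
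$$\bar D(g(\mathbf Z)\|\hat{\mathbf Y})=\bar D(\mathbf Y'\|\hat{\mathbf Y})+H(Y_1|Y_0)-\bar H(g(\mathbf Z)).$$
By data processing, the first rate is at least the second. Rearrange and take the supremum over $\mathbf Z$. ∎

The next two lemmas show that surrogates are the only obstruction. They are proved in Appendix A, together with the theorem.

**Lemma 2 (Variational principle).** *For every weight matrix $B$,*
$$\log\rho(B)=\sup_{\mathbf Z}\big\{\bar H(\mathbf Z|g(\mathbf Z))+\mathbb E\log B_{Z_0Z_1}\big\},$$
*where $\mathbf Z$ ranges over all stationary processes with transitions in $\mathcal E$.*

**Lemma 3 (Completion).** *If $B$ is a weight matrix with $\rho(B)<1$, then there are a Markov lifting and a positive vector $d$ such that*
$$\hat P_{ij}=Q_{g(i)g(j)}B_{ij}\,d_j/d_i\qquad\text{for all }i,j\in\mathcal X.$$

**Theorem 1 (Optimal lifting bound).** *For every stationary regular chain and every partition,*
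$$\Gamma=c_0+h^*=c_0+\min_B\Big\{\log\rho(B)-\sum_{\mathcal E}\theta_{ij}\log B_{ij}\Big\},\tag{3}$$
*where the minimum is over weight matrices and is attained. The infimum $\Gamma$ is unchanged if the projection in Definition 1 may be any Markov chain.*

By the last statement, $\Gamma$ is the divergence from $\mathbf X$ to the weakly lumpable chains on alphabets containing $\mathcal X$. Comparing (1) and (3) identifies the slack that no Markov lifting can remove:
$$\Gamma-\Delta=h^*-\bar H(\mathbf X|\mathbf Y).$$
The right side is the additional information per step that the projection can lose when $\mathbf X$ is replaced by a surrogate.

## V. Reversible Chains: P-Lifting Is Optimal

**Theorem 2.** *If $\mathbf X$ is reversible, then*

1. *$\Gamma=\Gamma_0=L$;*
2. *$L\le\sqrt{2M\Delta}$.*

The proof is in Appendix B. For the first part, reversibility allows a surrogate to move back and forth between two blocks forever. Its labels have entropy rate zero, so the projection loses all of its entropy rate.

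The second part gives a guarantee for the cost function of [1]. For a reversible chain, let $g^\bullet$ minimize $L$ over any family of $M$-partitions, and let $\Delta_{\min}$ be the least aggregation error in that family. Then the aggregation error of $g^\bullet$ is at most $\sqrt{2M\Delta_{\min}}$.

## VI. The Limits of Lifting

For positive transition matrices, lifting is exact only when there is no error to bound.

**Theorem 3.** *If all entries of $P$ are positive, then $\Gamma=\Delta$ if and only if $\Delta=0$.*

Without reversibility, the gap can fill almost the whole range allowed by (2).

**Theorem 4.** *For every $M\ge2$ and $\varepsilon>0$, there are a stationary regular chain and a partition into $M$ blocks such that*
$$\Delta<\varepsilon\qquad\text{and}\qquad\Gamma>\log M-\varepsilon .$$

The proofs are in Appendices C and D. In Theorem 4 the number of states grows as $\varepsilon\to0$. The theorem rules out any estimate $\Gamma\le f(M,\Delta)$ that holds for all chains and tends to zero with $\Delta$, even for bipartitions.

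## VII. Examples

### A. Example 1: Auxiliary States Help

Take the partition $\{\{1\},\{2,3\}\}$ and
$$P=\begin{bmatrix}0&1&0\\0&1/2&1/2\\1/2&0&1/2\end{bmatrix}.$$
Each of the five transitions has $\theta_{ij}=1/5$. Hence $c_0=\frac15\log\frac{16}{27}$ and $H(X_1|X_0,Y_1)=\frac15\log4$. We show that
$$\Gamma=\tfrac25\log\tfrac43,\qquad\Gamma_0=L=\tfrac35\log\tfrac43.$$

Concatenate independent uniform choices among the words $12223$, $12233$, and $12333$, with a uniform phase. This is a surrogate with periodic labels, so $h^*\ge\frac15\log3$.

For the converse, put $B_{12}=64/81$, $B_{31}=1$, and $B_{22}=B_{23}=B_{33}=3/4$. The excursions from state $1$ with $m$ transitions inside $\{2,3\}$ have total weight $\frac{64}{81}m(\frac34)^m\le1$. Incomplete excursions have bounded total weight, so $\rho(B)\le1$. Now (3) gives $h^*\le\frac15\log3$, which establishes the value of $\Gamma$.

Next, consider a lifting on the three original states. Let $\alpha$ be its row of entry probabilities into $\{2,3\}$, $T$ its block on $\{2,3\}$, and $\omega$ its column of exit probabilities. Since the projection is $\mathbf Y'$, we have $\alpha T^n\omega=\frac14(\frac34)^n$. The $2\times2$ Hankel determinant of this sequence vanishes:
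$$\det\begin{bmatrix}\alpha\\ \alpha T\end{bmatrix}\det\begin{bmatrix}\omega&T\omega\end{bmatrix}=0.$$
So $\omega$ is a right eigenvector of $T$, or $\alpha$ is a left eigenvector.

In the first case, $\mathbf 1=(I-T)^{-1}\omega$ is proportional to $\omega$. The lifting is then lumpable and costs at least $L$ by [1, Thm. 1]. In the second case, its invariant distribution on $\{2,3\}$ is proportional to $\alpha(I-T)^{-1}$, hence to $\alpha$, so its time reversal is lumpable. Reversing time and exchanging states $2$ and $3$ preserves $\mathbf X$, $\mathbf Y'$, and the cost. The cost is therefore again at least $L$, and $\Gamma_0=L$.

### B. Example 2: The Constant in Theorem 2

Let $M\ge3$, $\mathcal X=\mathcal Y^2$, and $g(a,e)=a$. From $(a,e)$, move to a uniformly chosen $(b,e')$ with $b\ne e$ and $e'\ne a$. The matrix $P$ is symmetric and $P^2$ is positive. The matrix $Q$ is uniform, so $\Gamma=L=\log\frac M{M-1}$.

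Given all labels up to time $0$, the second coordinate of $X_0$ is uniform on $\mathcal Y\setminus\{Y_{-1}\}$. Thus $Y_1$ equals $Y_{-1}$ with conditional probability $1/(M-1)$, and takes each other value with probability $(M-2)/(M-1)^2$. With $\psi(t)=t\log t-t+1$,
$$\Delta=\frac1M\,\psi\Big(1+\frac1{M-1}\Big)+\frac{M-1}M\,\psi\Big(1-\frac1{(M-1)^2}\Big)\sim\frac1{2M^3}.$$
Hence $\Gamma/\sqrt{2M\Delta}\to1$ as $M\to\infty$, and no smaller absolute constant can replace $2$.

## VIII. Conclusion

With auxiliary states allowed, the best bound from first-order Markov liftings is determined by the largest information loss rate compatible with the pair law. For reversible chains, the P-lifting already attains it. For general chains, even the best such lifting can be almost uninformative. We have not determined $\Gamma_0$ for general nonreversible chains, and we make no claim that (3) can be evaluated efficiently. The number of auxiliary states needed to approach $\Gamma$ also remains open.

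## Appendix A: Proof of Theorem 1

### Proof of Lemma 2

Gibbs' inequality, applied conditionally on the labels, gives
$$H(Z_0^n|g(Z_0^n))+n\,\mathbb E\log B_{Z_0Z_1}\le\log\max_{w\in\mathcal Y^{n+1}}S_w(B).$$
So the supremum is at most $\log\rho(B)$.

Conversely, for each $n$ take a maximizing word $w$. Draw a path $\xi_0^n$ with labels $w$, with probability proportional to its weight. Then
$$\log S_w(B)=H(\xi_0^n)+\sum_{t=0}^{n-1}\mathbb E\log B_{\xi_t\xi_{t+1}}.\tag{4}$$
Extend $\xi$ to a two-sided path in $\mathcal E$, and shift it by an independent uniform $\tau\in\{0,\dots,n-1\}$. Along a subsequence, the shifted laws converge weakly to the law of a stationary process $\mathbf Z$ with transitions in $\mathcal E$.

Fix $k\ge2$. For each of the $k$ possible offsets, cut $\xi_0^n$ into segments of length $k$, leaving at most $2k$ symbols over. The labels of these segments are deterministic. Summing the subadditivity bounds over the offsets gives
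$$kH(\xi_0^n)\le nH\big(\xi_\tau^{\tau+k-1}\,\big|\,g(\xi_\tau^{\tau+k-1}),\tau\big)+2k^2\log N.$$
Dropping the conditioning on $\tau$ can only increase the right side. Insert this into (4), divide by $n$, and pass to the limit:
$$\log\rho(B)\le\tfrac1kH(Z_1^k|g(Z_1^k))+\mathbb E\log B_{Z_0Z_1}.$$
Now let $k\to\infty$. ∎

### Proof of Lemma 3

We add states whose effect on future labels exactly cancels that of the original states.

*Step 1: Normalization.* Put $A_{ij}=Q_{g(i)g(j)}B_{ij}$. Since $Q$ is stochastic,
$$\mathbf 1^TA^n\mathbf 1\le M\max_{w\in\mathcal Y^{n+1}}S_w(B).$$
Hence $d=\sum_{n\ge0}A^n\mathbf 1$ converges and satisfies $Ad=d-\mathbf 1$. Replace $B_{ij}$ by $B_{ij}d_j/d_i$, and $A$ accordingly. This leaves $\rho(B)$ unchanged, and now $r_i:=1-\sum_jA_{ij}>0$.

Define column vectors $f_{ab}\in\mathbb R^{\mathcal X_a}$ by
$$f_{ab}(i)=\sum_{j\in\mathcal X_b}B_{ij}+r_i-1 .$$
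They satisfy $\sum_bQ_{ab}f_{ab}=0$.

*Step 2: Invariant polytopes.* Choose $\gamma\in(0,1)$ with $\rho(B)<\gamma^2$. Choose $k\ge1$ with $S_w(B)\le\gamma^{2k}$ for all $w\in\mathcal Y^{k+1}$. For row vectors $v\in\mathbb R^{\mathcal X_a}$, define
$$\|v\|_a=\max_{0\le n<k}\ \max_{w_1,\dots,w_n}\gamma^{-2n}\big\|vB_{[aw_1]}\cdots B_{[w_{n-1}w_n]}\big\|_{\ell^1},$$
where the term $n=0$ is $\|v\|_{\ell^1}$. This is a polyhedral norm, and
$$\|vB_{[ab]}\|_b\le\gamma^2\|v\|_a.$$
For the terms with $n<k-1$ on the left, this follows from the definition. For $n=k-1$, it follows from the choice of $k$.

Let $K_a=\{v:\|v\|_a\le\delta\}$, with $\delta>0$ so small that $1+vf_{ab}\ge\gamma$ for all $a,b$ and $v\in K_a$. Then
$$F_{ab}(v):=\frac{vB_{[ab]}}{1+vf_{ab}}\in\gamma K_b\qquad(v\in K_a).$$
Let $V_b$ consist of $0$ and the finitely many vertices of $K_b$. Every $z\in\gamma K_b$ is the mean of a distribution $\lambda_{b,z}$ on $V_b$ with $\lambda_{b,z}(0)\ge1-\gamma$. Finally, fix $\eta\in(0,1)$ so small that
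$$z_b:=-\frac{\eta}{1-\eta}\,\frac{\mathbf 1^T}{|\mathcal X_b|}\in\gamma K_b\qquad\text{for all }b.$$

*Step 3: The chain.* Add a state $(a,v)$ with label $a$ for each $a\in\mathcal Y$ and $v\in V_a$. The transitions are as follows.

- From $i\in\mathcal X_a$, go to $j\in\mathcal X$ with probability $A_{ij}$, and to $(b,0)$ with probability $r_iQ_{ab}$.
- From $(a,v)$ with $v\ne0$, choose $b$ with probability $Q_{ab}(1+vf_{ab})$. Then go to $(b,v')$ with $v'\sim\lambda_{b,F_{ab}(v)}$.
- From $(a,0)$, choose $b$ with probability $Q_{ab}$. With probability $\eta$, go to a uniform element of $\mathcal X_b$. Otherwise, go to $(b,v')$ with $v'\sim\lambda_{b,z_b}$.

These rules define a stochastic matrix $\hat P$. Every state can reach some $(b,0)$ in one step, and hence $\mathcal X$ in two steps. The states reachable from $\mathcal X$ therefore form a closed irreducible class that contains $\mathcal X$ and some state $(a,0)$. This class is aperiodic because its transitions include $\mathcal E$. We restrict the chain to it.

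*Step 4: The projection.* Assign a row vector $u(s)$ to each state $s$. For $i\in\mathcal X_a$, let $u(i)$ be the $i$-th unit vector of $\mathbb R^{\mathcal X_a}$, and let $u((a,v))=v$. For each of the three kinds of states $s$ with label $a$, the transition rules give
$$\sum_{\hat g(s')=b}\hat P_{ss'}=Q_{ab}\big(1+u(s)f_{ab}\big),\qquad\sum_{\hat g(s')=b}\hat P_{ss'}\,u(s')=Q_{ab}\,u(s)B_{[ab]}.\tag{5}$$

Start the chain in a state $(a,0)$. We claim that $u(\hat X_t)$ has conditional mean zero given the labels up to time $t$. This holds at $t=0$. Suppose it holds at time $t$, and let $a$ be the current label. By the first identity in (5), the next label is $b$ with conditional probability $Q_{ab}$. By the second, the conditional mean at time $t+1$ is again zero.

The labels thus form a Markov chain with matrix $Q$. Shifting time to infinity shows that the stationary chain projects to $\mathbf Y'$. ∎

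### Proof of the theorem

Lemma 2 shows that the expression in braces in (3) is at least $h^*$ for every $B$.

To see that equality is attained, let $\Theta$ be the polytope of distributions on $\mathcal E$ with equal marginals. For $\theta'\in\Theta$, let $h(\theta')\in[0,\log N]$ be the supremum of $\bar H(\mathbf Z|g(\mathbf Z))$ over stationary processes with pair law $\theta'$. Conditional entropy is concave in the joint law, so $h$ is concave.

Since $\theta$ is positive on $\mathcal E$, it lies in the relative interior of $\Theta$, where $h$ has a supergradient. That is, some $\varphi\in\mathbb R^{\mathcal E}$ satisfies
$$h(\theta')+\langle\theta',\varphi\rangle\le h^*+\langle\theta,\varphi\rangle\qquad\text{for all }\theta'\in\Theta.$$
For $B_{ij}=e^{\varphi_{ij}}$, Lemma 2 gives $\log\rho(B)=h^*+\langle\theta,\varphi\rangle$. This proves the second equality in (3).

Rescale this $B$ so that $\rho(B)=e^{-\varepsilon}$, and apply Lemma 3. The terms involving $d$ cancel from the cost because $\theta$ has equal marginals. The cost is therefore
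$$c_0-\sum_{\mathcal E}\theta_{ij}\log B_{ij}=c_0+h^*+\varepsilon .$$
Thus $\Gamma\le c_0+h^*$. Lemma 1 gives the reverse inequality, also for arbitrary Markov projections. ∎

## Appendix B: Proof of Theorem 2

*Part 1.* Define a second-order chain $\mathbf Z$ as follows. Given $(Z_{t-1},Z_t)=(i,j)\in\mathcal E$, choose $Z_{t+1}=k\in\mathcal X_{g(i)}$ with probability $P_{jk}/p_j(g(i))$. The denominator is positive because $P_{ji}>0$.

Reversibility gives $\sum_{i\in\mathcal X_a}\theta_{ij}=\mu_jp_j(a)$. Hence, for $(j,k)\in\mathcal E$ with $g(k)=a$,
$$\sum_{i\in\mathcal X_a}\theta_{ij}\frac{P_{jk}}{p_j(a)}=\theta_{jk}.$$
So $\theta$ is invariant, and the corresponding stationary process is a surrogate. Since $g(Z_{t+1})=g(Z_{t-1})$, we have $\bar H(g(\mathbf Z))=0$ and
$$\bar H(\mathbf Z)=H(Z_2|Z_1,g(Z_0))=H(Z_2|Z_1,g(Z_2))=H(X_1|X_0,Y_1).$$
Lemma 1 and (1) give $\Gamma\ge L$, and (2) gives equality.

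*Part 2.* Condition on $Y_0=a$, write $q_b=Q_{ab}$, and omit labels with $q_b=0$. By reversibility and the Markov property, $Y_{-1}$ and $Y_1$ are independent given $X_0$, with common law $p_{X_0}$. Put
$$t_{bc}=\frac{\mathbb E[p_{X_0}(b)p_{X_0}(c)\mid Y_0=a]}{q_bq_c},$$
and note that $t_{bb}\ge1$. Jensen's inequality, applied conditionally on $Y_1=b$, gives
$$I(X_0;Y_1|Y_0=a)\le\sum_bq_b\log t_{bb}.$$

The function $\psi(t)=t\log t-t+1$ is nonnegative, and $\psi(e^s)=\int_0^sxe^x\,dx\ge s^2/2$ for $s\ge0$. With the Cauchy–Schwarz inequality, we obtain
$$I(Y_{-1};Y_1|Y_0=a)=\sum_{b,c}q_bq_c\psi(t_{bc})\ge\frac12\sum_b(q_b\log t_{bb})^2\ge\frac{I(X_0;Y_1|Y_0=a)^2}{2M}.$$
Averaging over $a$ and using convexity of the square yields
$$\Delta=I(Y_{-\infty}^{-1};Y_1|Y_0)\ge I(Y_{-1};Y_1|Y_0)\ge\frac{L^2}{2M}.\qquad∎$$

## Appendix C: Proof of Theorem 3

If $\Delta=0$, then $\mathbf Y$ is Markov, so $\mathbf X$ is a lifting of cost zero.

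Conversely, suppose $\Gamma=\Delta$. Let $B$ attain the minimum in (3), scaled so that $\rho(B)=1$, and write $S_w=S_w(B)$. By (1),
$$\bar H(\mathbf X|\mathbf Y)+\sum_{i,j}\theta_{ij}\log B_{ij}=0.$$
Let $\pi_w$ be the law of $X_0^n$ given $Y_0^n=w$. Let $\beta_w$ be the law on the same paths that is proportional to their $B$-weights. Then
$$\mathbb E\log S_{Y_0^n}-\mathbb E\,D(\pi_{Y_0^n}\|\beta_{Y_0^n})=H(X_0^n|Y_0^n)+n\sum_{i,j}\theta_{ij}\log B_{ij}=o(n).$$
The first expectation is at most $o(n)$ because $\rho(B)=1$, and the second is nonnegative. Therefore
$$\mathbb E\log S_{Y_0^n}=o(n),\qquad\mathbb E\,D(\pi_{Y_0^n}\|\beta_{Y_0^n})=o(n).\tag{6}$$

*Step 1: Comparing $P$ and $B$.* Let $n$ be even. Given the labels and the states at even times, the states at odd times are independent under both laws. By the chain rule, the divergence in (6) is at least $n/2$ times the expected divergence between the two laws of $X_1$ given $(X_0,Y_1,X_2)$. That expected divergence must therefore vanish.

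Put $\chi_{ij}=\log(P_{ij}/B_{ij})$. All triples of states have positive probability, so $\chi_{ij}+\chi_{jk}$ depends on $j$ only through $g(j)$. Let $\bar\jmath$ be a fixed representative of the block of $j$. Then
$$\chi_{ij}-\chi_{i\bar\jmath}=\chi_{\bar\jmath k}-\chi_{jk}\qquad\text{for all }i,k,$$
so both sides equal a number $z_j$ that depends only on $j$. It follows that $\chi_{ij}=\chi_{\bar\imath\bar\jmath}+z_j-z_i$. With $R_{g(i)g(j)}=\exp\chi_{\bar\imath\bar\jmath}$, we get
$$\Pr(Y_0^n=w)\asymp S_w\prod_{t=1}^nR_{w_{t-1}w_t},\tag{7}$$
where the implied positive constants do not depend on $n$ or $w$.

*Step 2: $S_w\asymp1$.* Let $b_-$ and $b_+$ be the smallest and largest entries of $B$, and put $C=b_+/b_-$. Concatenated words satisfy
$$b_-S_vS_w\le S_{vw}\le b_+S_vS_w.$$
Repeating a word $w$ and using $\rho(B)=1$ gives $b_-S_w\le1$. Thus $s_w:=b_+S_w$ is submultiplicative and at most $C$.

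Suppose that $Cs_w<1$ for some word $w$ with $\ell$ letters. Cut $Y_1^{n\ell}$ into $n$ segments of length $\ell$, and let $m$ count those equal to $w$. The other letters form at most $m+1$ stretches, so $s_{Y_1^{n\ell}}\le C(Cs_w)^m$. Hence
$$\mathbb E\log s_{Y_1^{n\ell}}\le\log C+n\Pr(Y_1^\ell=w)\log(Cs_w).$$
Every word has positive probability, so this contradicts (6). Thus $1/C\le s_w\le C$ for all $w$.

*Step 3: The error vanishes.* By (7) and Step 2, $\Pr(Y_0^n=w)\asymp\prod_tR_{w_{t-1}w_t}$. Summing over $w$ shows that $R$ has Perron root $1$. Let $v$ be its right Perron vector, and let $\tilde{\mathbf Y}$ be the stationary chain with transition probabilities $R_{ab}v_b/v_a$. The word probabilities of $\mathbf Y$ and $\tilde{\mathbf Y}$ agree up to a bounded factor, so $\bar D(\mathbf Y\|\tilde{\mathbf Y})=0$. Since $\mathbf Y'$ is the best Markov model, $\Delta=0$. ∎

## Appendix D: Proof of Theorem 4

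*The chain.* Fix $p\in(0,1)$ and $k\ge2$. The states are the words $u\in\mathcal Y^k$ and the ordered pairs of such words. The label of a word is its first letter, and every pair has label $1$.

From a word $u$, with probability $1-p$ rotate $u$ cyclically by one position. Otherwise, draw a uniform word $v$ and go to $(u,v)$ or $(v,u)$ with equal probability. From a pair, go to either of its two entries with equal probability.

Any word can reach any other through a pair, and constant words have loops, so the chain is regular. Its invariant distribution is uniform on the words, with total mass $1/(1+p)$, and uniform on the pairs.

*The error is small.* Between successive visits to words, the chain performs independent rounds of three types:

- a rotation, with probability $1-p$;
- a passage through a pair that keeps the old word, with probability $p/2$;
- a passage through a pair that replaces it by the new word, with probability $p/2$.

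The types and times of the rounds are independent of the words drawn. Condition on all these types and times. Suppose that the step from time $0$ to time $1$ is a rotation, and that one of the preceding $k-1$ rounds was a replacement. Then $Y_1$ comes from a position of the current word that has not been displayed before, so it is uniform given the earlier labels. Conditioning reduces entropy, and hence
$$\bar H(\mathbf Y)\ge\frac{1-p}{1+p}\Big(1-(1-p/2)^{k-1}\Big)\log M=:h_{p,k}.$$
In particular, $\Delta\le\log M-h_{p,k}$.

*Every lifting is costly.* Let $\mathbf Z$ follow the same rules, except that it always leaves a pair through the old word. It is a function of a Markov chain that also records, at each pair, which side holds the old word. We use the invariant law under which words, pairs, and sides are uniform, with total mass $1/(1+p)$ on the words.

Under this law the side is independent of the pair. Given only the pair, $\mathbf Z$ therefore exits through either side with equal probability. So $\mathbf Z$ has pair law $\theta$ and is a surrogate.

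From a word, $\mathbf Z$ moves according to $P$ regardless of its past. The transitions out of pairs contribute at most $p\log2$ to $\bar H(\mathbf X)$. Hence
$$\bar H(\mathbf Z)\ge\bar H(\mathbf X)-p\log2 .$$
The labels of $\mathbf Z$ are determined by its initial old word and by the times at which it visits pairs. The indicator process of these times has entropy rate $H_2(p)/(1+p)$, where $H_2$ is the binary entropy function. Thus $\bar H(g(\mathbf Z))\le H_2(p)$, and Lemma 1 gives
$$\Gamma\ge H(Y_1|Y_0)-p\log2-H_2(p)\ge h_{p,k}-p\log2-H_2(p).$$
Choosing first $p$ small and then $k$ large proves both claims. ∎
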